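\documentclass[reprint,amsmath,amssymb,aps,prb]{revtex4-2}

\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{A Short Proof of the Completeness of Three-Center Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti showed that every continuous,
rotation- and permutation-invariant property of an atomic environment can be
approximated from three-center density features, if these are transformed
non-linearly before being summed over pairs of neighbors. The existing proofs of
this and similar results recover the atomic coordinates in a local frame, and
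then appeal to a general theorem about functions of unordered sets. We give a
proof that needs neither step. Every pair of neighbors supplies a lower bound on
the target, one of the bounds is sharp, and it suffices to keep the largest. The
resulting approximation is an explicit formula, with a single pooled feature and
a logarithm as the readout, and it converges uniformly on all environments,
including those with collinear or overlapping atoms.
\end{abstract}

\maketitle

Machine-learning models of matter usually see the surroundings of an atom through
descriptors that are insensitive to rotations and to the labeling of the
neighbors~\cite{musil}. If two different environments receive the same
descriptors, no model built on them can tell their properties apart. This happens
for the low-order correlations of the neighbor density, up to and including the
bispectrum~\cite{pozd20}. The full hierarchy of correlations is free of the
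problem~\cite{shapeev,dusson}, but is expensive to evaluate.

Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti~\cite{nigam} found a remedy at
fixed correlation order. For an environment $A$ with $N$ neighbors they tag two of
them, $j$ and $k$, and compute invariants $\xi_q(A,j,k)$, $q=1,2,\ldots$, that
correlate the tagged atoms with the neighbor density. Their central result is that
models of the form
\begin{equation}
F\big(\tilde{\bxi}(A)\big),\qquad
\tilde\xi_p(A)=\sum_{j,k}\psi_p[\bxi(A,j,k)],
\label{eq:model}
\end{equation}
approximate any continuous invariant function $f(A)$ as closely as desired. Their
argument identifies the features with atomic coordinates in a Gram--Schmidt
frame~\cite{kurlin}, gives a different reconstruction for collinear environments,
and concludes with the universality theorem for Deep Sets~\cite{zaheer}. The
shortest alternative we know, due to Hordan, Amir, Gortler and Dym for a closely
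related architecture~\cite{hordan}, has a similar plan. It recovers coordinates in
a local basis, encodes the unordered list of pair features injectively, and
converts injectivity into approximation.

In this Letter we observe that the list of pair features need not be encoded at
all. Suppose that we are shown the features of one pair, and report the smallest
value of $f$ that is compatible with them. The report never exceeds $f(A)$, because
$A$ is itself compatible. It equals $f(A)$ whenever the features of that pair
determine the environment. Since such a pair always exists, $f(A)$ is the largest
of the reports. An uninformative pair only yields a weak bound, so there is no need
to detect it or to suppress it.

To make the reports continuous, and dependent on finitely many features, we replace
exact compatibility by a penalty. For a positive integer $t$ let
\begin{equation}
\phi_t(\bz)=\min_{A',j',k'}\Big[f(A')+t\sum_{q=1}^{t}\big|z_q-\xi_q(A',j',k')\big|\Big].
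\label{eq:phi}
\end{equation}
Replacing also the maximum by a sum of exponentials, we will find that
\begin{equation}
f(A)=\lim_{t\to\infty}\frac1t\log\sum_{j,k}e^{\,t\phi_t[\bxi(A,j,k)]},
\label{eq:main}
\end{equation}
uniformly in $A$. Each term of this sequence has the form~\eqref{eq:model}.

The existence of an informative pair can be seen without coordinates. The features
list the tetrahedra formed by the center, the two tagged atoms and one more
neighbor, each tetrahedron being known up to a rotation of its own. All these
rotations agree on the tagged atoms. If the tagged atoms span a space of the
largest available dimension, the rotations therefore agree on every atom, and any
one of them will do for the whole environment.

These two observations are the entire proof. The sections below give the
definitions (Sec.~\ref{sec:def}), the argument in full (Sec.~\ref{sec:proof}), and
its relation to earlier work (Sec.~\ref{sec:related}). Section~\ref{sec:further},
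which the proof does not use, derives the other forms in which Ref.~\cite{nigam}
presents the result: a plain sum of triplet energies, descriptors that do not
depend on the target, and the extensions to inversion symmetry, chemical species
and Gaussian densities. As in that work, the basis resolution is a convergence
parameter and no rate is claimed. Equation~\eqref{eq:phi} uses the values of $f$
everywhere, so it is a proof of expressive power rather than a training procedure.

\onecolumngrid
\bigskip

\section{Summary of the three-center descriptors}
\label{sec:def}

Let $B\subset\mathbb{R}^3$ be the closed ball of radius $r_\mathrm{cut}$ around the
central atom, which sits at the origin, and fix $N\ge1$. An \emph{environment} is a
point $A=(\br_1,\ldots,\br_N)$ of $B^N$. We write $A\simeq A'$ if
$\br'_{\pi(s)}=R\br_s$ for all $s$, for some $R\in\mathrm{SO}(3)$ and some
permutation $\pi$. A function $f$ is \emph{invariant} if $A\simeq A'$ implies
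$f(A)=f(A')$. A \emph{tagged environment} is a triple $T=(A,j,k)$ with
$1\le j,k\le N$. These form a compact space $\cT$, made of $N^2$ copies of $B^N$.
We put $f(T)=f(A)$ and $\|f\|=\max|f|$.

The features are built from a complete basis
$\langle nlm|\br\rangle=R_{nl}(r)Y_l^m(\hat\br)$. \emph{Complete} means that these
functions are continuous on $B$ and that their linear combinations approximate
every continuous function on $B$ uniformly. Equivalently, the expansion
coefficients determine any finite signed measure on $B$, which is the sense in
which Ref.~\cite{nigam} requires the projection to preserve information. An example
is $R_{nl}(r)=r^{2n+l}$, $n\ge0$, which spans the polynomials. Using real harmonics
and the corresponding real Clebsch--Gordan coefficients, the features of
Ref.~\cite{nigam} are, up to normalization,
\begin{equation}
\begin{split}
\xi_q(A,j,k)&=\sum_{s=1}^N h_q(\br_j,\br_k,\br_s),\\
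h_q(\ba,\bb,\bc)&=\sum_{m_1m_2m_3}\langle l_1m_1;l_2m_2|l_3m_3\rangle\,
\langle n_1l_1m_1|\ba\rangle\langle n_2l_2m_2|\bb\rangle\langle n_3l_3m_3|\bc\rangle ,
\end{split}
\label{eq:features}
\end{equation}
where $q=1,2,\ldots$ enumerates the labels $(n_1,l_1,n_2,l_2,n_3,l_3)$ in any order.
Each $\xi_q$ is continuous and is unchanged by rotations.

We need only one other standard property of Eq.~\eqref{eq:features}, which expresses
that the $h_q$ form a basis for the invariant functions of three vectors.

\medskip\noindent
\textbf{(D)} \emph{If $h$ is continuous on $B^3$ and unchanged by simultaneous
rotation of its arguments, then $S_h(A,j,k)=\sum_s h(\br_j,\br_k,\br_s)$ is a
uniform limit on $\cT$ of finite linear combinations of the $\xi_q$.}
\medskip

Indeed, approximate $h$ uniformly by a polynomial, and then the three factors of
each monomial by basis functions. This approximates $h$ by a linear combination of
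products
$\langle n_1l_1m_1|\ba\rangle\langle n_2l_2m_2|\bb\rangle\langle n_3l_3m_3|\bc\rangle$.
Averaging over rotations fixes $h$ and does not increase the error. It turns each
product into a multiple of the corresponding $h_q$, because every invariant tensor
coupling $l_1$, $l_2$ and $l_3$ is a multiple of the Clebsch--Gordan
tensor~\cite{edmonds}. Summing over $s$ gives (D).

\section{Proof of completeness}
\label{sec:proof}

We prove the central result of Ref.~\cite{nigam} in the following explicit form.

\medskip\noindent
\textbf{Theorem.} \emph{Let $f:B^N\to\mathbb{R}$ be continuous and invariant. Then
Eq.~\eqref{eq:main} holds uniformly on $B^N$. In particular, $f$ is a uniform limit
of models of the form~\eqref{eq:model} that use finitely many of the $\xi_q$ and
one pooled feature, with the continuous functions $\psi=e^{t\phi_t}$ and
$F=t^{-1}\log$.}
\medskip

Section~\ref{sec:rot} deals with rotations and Sec.~\ref{sec:perm} with the sum over
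pairs.

\subsection{Rotations: one pair determines the environment}
\label{sec:rot}

Call $T=(A,j,k)$ \emph{rigid} if every rotation that fixes $\br_j$ and $\br_k$ fixes
all the $\br_s$. Every environment has a rigid tagging: choose $\br_j,\br_k$ with a
span of the largest possible dimension. Either that span contains all the $\br_s$,
or it is a plane, which only the identity rotation fixes pointwise.

\medskip\noindent
\textbf{Lemma.} \emph{Let $T=(A,j,k)$ be rigid and let $T'=(A',j',k')$ be
arbitrary. If $\xi_q(T)=\xi_q(T')$ for all $q$, then $A\simeq A'$.}

\medskip\noindent
\emph{Proof.} The triples $(\br_j,\br_k,\br_s)$ and $(\br'_{j'},\br'_{k'},\br'_s)$,
$1\le s\le N$, lie on finitely many rotation orbits in $B^3$, which are disjoint
compact sets. If $O$ is one of them and $\lambda$ is large, the continuous invariant
function $h=\max\{0,1-\lambda\operatorname{dist}(\cdot,O)\}$ equals $1$ on $O$ and
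$0$ on the others. By (D), $S_h(T)=S_h(T')$, so the two lists have equally many
triples on $O$. Hence there are a permutation $\pi$ and rotations $R_s$ with
\begin{equation}
(\br'_{j'},\br'_{k'},\br'_{\pi(s)})=(R_s\br_j,R_s\br_k,R_s\br_s),\qquad s=1,\ldots,N.
\end{equation}
The rotation $R_1^{-1}R_s$ fixes $\br_j$ and $\br_k$, so it fixes $\br_s$. Thus
$\br'_{\pi(s)}=R_1\br_s$ for every $s$. \done

\subsection{Permutations: keeping the best lower bound}
\label{sec:perm}

We use Dini's theorem: a monotone sequence of continuous real functions on a compact
space that converges pointwise to a continuous function converges uniformly
(Theorem~7.13 in Ref.~\cite{rudin}).

\medskip\noindent
\emph{Proof of the Theorem.} The minimum in Eq.~\eqref{eq:phi} exists because $\cT$
is compact, and $\phi_t$ is continuous because it is a minimum of functions of $\bz$
with a common Lipschitz constant. Write $f_t(T)=\phi_t[\bxi(T)]$. The penalty grows
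with $t$ and vanishes for the choice $T'=T$, so
\begin{equation}
\min f\le f_t(T)\le f_{t+1}(T)\le f(T)\qquad\text{for every }T.
\label{eq:lower}
\end{equation}

Now let $T$ be rigid, and let $T_t$ attain the minimum that defines $f_t(T)$. Then
\begin{equation*}
f(T_t)\le f_t(T)\le f(T)\qquad\text{and}\qquad
\sum_{q\le t}|\xi_q(T)-\xi_q(T_t)|\le 2\|f\|/t .
\end{equation*}
Every limit point of the sequence $(T_t)$ therefore has the same features as $T$,
and by the Lemma the same value of $f$. Since $\cT$ is compact, $f(T_t)\to f(T)$,
and so
\begin{equation}
f_t(T)\to f(T)\qquad\text{for every rigid }T.
\label{eq:sharp}
\end{equation}

Every $A$ has a rigid tagging. By Eqs.~\eqref{eq:lower} and~\eqref{eq:sharp}, the
continuous functions $M_t(A)=\max_{j,k}f_t(A,j,k)$ increase to $f(A)$, and by Dini's
theorem they do so uniformly. Finally, a sum of $N^2$ positive terms lies between
its largest term and $N^2$ times that term, whence
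\begin{equation*}
M_t(A)\le\frac1t\log\sum_{j,k}e^{\,tf_t(A,j,k)}\le M_t(A)+\frac{2\log N}{t}.
\end{equation*}
This proves Eq.~\eqref{eq:main}. \done

For fixed $t$, the argument of $\psi$ ranges over a compact subset of
$\mathbb{R}^t$, and that of $F$ over a compact subset of $(0,\infty)$. Both
functions may thus be replaced, with an arbitrarily small further error, by
polynomials or by any other universal approximators, such as smooth neural networks.

\section{Connection to earlier results}
\label{sec:related}

\subsection{Connection to proofs based on local frames}

The descriptors and their universality are due to Ref.~\cite{nigam}. That two
neighbors suffice to fix an orientation is the starting point of that work, of
Kurlin's weighted matrix invariants~\cite{kurlin}, and of the Euclidean
Weisfeiler--Leman tests of Hordan \emph{et al.}~\cite{hordan}. Choosing a tuple of
maximal rank is a device found in Ref.~\cite{hordan}; see also
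Ref.~\cite{dellerose}. Testing against a function that takes the values $0$ and $1$
on finitely many orbits is standard, and a polynomial version appears in
Ref.~\cite{degree}. A rigid pair is an analogue of a base of a permutation
group~\cite{seress}.

The frame-based proofs go on to construct a basis of $\mathbb{R}^3$ from the pair,
and must show that the features give the coordinates of every atom in it. A
collinear pair defines no basis, so collinear environments need a reconstruction of
their own. The Lemma reconstructs nothing. It compares two rotations, and
collinearity enters only in the one-line check that rigid taggings exist.

\subsection{Connection to universality theorems for sets}

The larger saving is in the second step. Reference~\cite{nigam} regards $f$ as a
function of the unordered list of pair features, and applies the Deep Sets
theorem~\cite{zaheer}. To carry this out in full one needs that theorem for lists
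of vectors. One must also show that $f$ is close to a \emph{continuous} function of
a \emph{truncated} list, although completeness has been established only for the
untruncated features. Reference~\cite{hordan} uses injective embeddings of
multisets~\cite{dymgortler}, followed by a theorem that passes from separating
invariants to uniform approximation. The same passage from separation to
approximation is used for other architectures in Refs.~\cite{li,dym26}.
Section~\ref{sec:perm} replaces all of these ingredients. One monotone limit
provides the continuity of $\psi$, the truncation of the basis and the uniformity of
the error, and no symmetric polynomials, multiset embeddings or quotient spaces
appear. The embedding approach does give something that is not attempted here or in
Ref.~\cite{nigam}: for the architecture of Ref.~\cite{hordan}, $6N+1$ numbers
separate all point clouds exactly.

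The tools of Sec.~\ref{sec:perm} are classical. Equation~\eqref{eq:phi} is a
Pasch--Hausdorff envelope~\cite{rw}, familiar from McShane's extension of Lipschitz
functions~\cite{mcshane}. A related Lipschitz regression formula has recently been
applied to Deep Sets~\cite{hong}. Pooling by a maximum is the basis of
PointNet~\cite{pointnet}, and its log-sum-exp version is discussed in
Ref.~\cite{soelch}. Our contribution is to notice that the envelope turns every pair
into a lower bound, so that the maximum alone recovers the target.

For general functions of sets, one pooled feature is not enough~\cite{wagstaff}. It
is enough here because a single member of the set already determines the answer. Nor
is there a conflict with the dimension count in Ref.~\cite{nigam}, which concerns
descriptors that serve all targets at once, whereas $\phi_t$ depends on $f$.

\section{Other forms of the result}
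\label{sec:further}

\subsection{Sums of triplet energies}

It is remarked in Ref.~\cite{nigam} that the readout $F$ can be dropped. This also
follows from Eqs.~\eqref{eq:lower} and~\eqref{eq:sharp}: \emph{every continuous
invariant $f$ is a uniform limit of sums $\sum_{j,k}\psi[\bxi(A,j,k)]$, with $\psi$
a continuous function of finitely many features.} We replace the maximum by a
weighted mean, in the spirit of weighted frames~\cite{ecse,frames}; a planar
analogue of such sums is studied in Ref.~\cite{zz}. For $T=(A,j,k)$ and $\beta>0$,
set
\begin{equation*}
\begin{split}
\Delta(T)&=\Big(\max_s|\br_s|-|\br_j|\Big)
+\Big(\max_s|\br_j\times\br_s|-|\br_j\times\br_k|\Big),\\
w(T)&=\frac{e^{\beta|\br_j|}}{\sum_s e^{\beta|\br_s|}}\,
\frac{e^{\beta|\br_j\times\br_k|}}{\sum_s e^{\beta|\br_j\times\br_s|}} .
\end{split}
\end{equation*}
Then $w\le e^{-\beta\Delta}$, and summing first over $k$ gives $\sum_{j,k}w=1$. If
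$\Delta(T)=0$, either $\br_j\times\br_k\neq0$ or all the $\br_s$ are multiples of
$\br_j$, so $T$ is rigid. Given $\epsilon>0$, Dini's theorem on the compact set
$\{\Delta=0\}$ gives a $t$ with $f-f_t<\epsilon$ there. On the compact set
$\{f-f_t\ge\epsilon\}$ we then have $\Delta\ge\delta$ for some $\delta>0$. Hence
\begin{equation*}
0\le f(A)-\sum_{j,k}w(A,j,k)f_t(A,j,k)\le\epsilon+2N^2\|f\|e^{-\beta\delta}<2\epsilon
\end{equation*}
for all $A$, once $\beta$ is large. Fix such a $\beta$. We have $w=S_u/(S_vS_{v'})$,
where $u=N^{-1}e^{\beta(|\ba|+|\ba\times\bb|)}$, $v=e^{\beta|\bc|}$ and
$v'=e^{\beta|\ba\times\bc|}$, and the denominator is at least $1$. By (D), $w$ is a
uniform limit of functions $L_1/\max\{1,L_2L_3\}$, with each $L_i$ a finite linear
combination of features. A close enough approximation gives
$\psi=\phi_tL_1/\max\{1,L_2L_3\}$ with a total error below $3\epsilon$.

\subsection{Descriptors that do not depend on the target}

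The distance $d(A,A')=\min_{R,\pi}\max_s|\br'_{\pi(s)}-R\br_s|$ is continuous and
invariant, and vanishes exactly when $A\simeq A'$. Given $\eta>0$, choose
$A_1,\ldots,A_P$ such that every environment is within $\eta$ of one of them. The
Theorem provides pooled features $\tilde\xi_p$ and readouts $F_p$ with
$|F_p(\tilde\xi_p(A))-d(A,A_p)|<\eta$. Put
$c_p=\max\{0,2\eta-F_p(\tilde\xi_p)\}$. For every $A$ some $c_p(A)$ is positive, and
$c_p(A)>0$ implies $d(A,A_p)<3\eta$. Therefore environments with the same $P$
features are within $6\eta$ of each other, and every continuous invariant $f$
satisfies
\begin{equation*}
\bigg|f(A)-\frac{\sum_pc_p(A)f(A_p)}{\sum_pc_p(A)}\bigg|
\le\sup_{d(A',A'')\le3\eta}|f(A')-f(A'')| .
\end{equation*}
The right-hand side tends to zero with $\eta$, by uniform continuity. Collecting the
features for $\eta=1,\frac12,\frac13,\ldots$ gives one fixed sequence
$(\tilde\xi_p)$ that distinguishes all inequivalent environments. With this
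sequence, only $F$ in Eq.~\eqref{eq:model} has to be adapted to the target.

\subsection{Other conventions}

\emph{Inversion.} Replacing $A$ by $-A$ multiplies $\xi_q$ by $(-1)^{l_1+l_2+l_3}$;
features of both parities are kept. If $f(-A)=f(A)$, the substitution $A'\to-A'$ in
Eq.~\eqref{eq:phi} shows that $f_t(-A,j,k)=f_t(A,j,k)$. The pooled features in
Eq.~\eqref{eq:main} are then exactly $\mathrm{O}(3)$-invariant. Letting $R$ range
over $\mathrm{O}(3)$ in the definition of $d$ gives complete
$\mathrm{O}(3)$-invariant descriptors.

\emph{Distinct tags and species.} For $N\ge2$ a pair with maximal span can be chosen
with $j\ne k$, so the terms $j=k$ may be omitted from Eq.~\eqref{eq:main}. For
finitely many chemical species, replace $B$ by a disjoint union of balls, one for
each species and each with its own copy of the basis. Rotations preserve the species,
and the proof of the Theorem is unchanged.

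\emph{Gaussian densities.} Smearing the atoms with a Gaussian $g$ amounts to taking
$\langle nlm|\br\rangle=\int_Bb_{nlm}(\bx)g(\bx-\br)\,d\bx$, where the $b_{nlm}$ are
products of radial functions and harmonics with dense span in $L^2(B)$. This basis is
complete in the sense of Sec.~\ref{sec:def}. If all the coefficients of a finite
signed measure $\mu$ on $B$ vanish, the analytic function $g*\mu$ vanishes on $B$,
hence everywhere, and $\mu=0$ because the Fourier transform of $g$ has no zeros. The
Theorem thus holds for every fixed Gaussian width.

\begin{thebibliography}{99}

\bibitem{musil} F.~Musil, A.~Grisafi, A.~P. Bart\'ok, C.~Ortner, G.~Cs\'anyi, and
M.~Ceriotti, Physics-inspired structural representations for molecules and
materials, Chem. Rev. \textbf{121}, 9759 (2021).

\bibitem{pozd20} S.~N. Pozdnyakov, M.~J. Willatt, A.~P. Bart\'ok, C.~Ortner,
G.~Cs\'anyi, and M.~Ceriotti, Incompleteness of atomic structure representations,
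Phys. Rev. Lett. \textbf{125}, 166001 (2020).

\bibitem{shapeev} A.~V. Shapeev, Moment tensor potentials: A class of systematically
improvable interatomic potentials, Multiscale Model. Simul. \textbf{14}, 1153 (2016).

\bibitem{dusson} G.~Dusson \emph{et al.}, Atomic cluster expansion: Completeness,
efficiency and stability, J. Comput. Phys. \textbf{454}, 110946 (2022).

\bibitem{nigam} J.~Nigam, S.~N. Pozdnyakov, K.~K. Huguenin-Dumittan, and M.~Ceriotti,
Completeness of atomic structure representations, arXiv:2302.14770 (2023).

\bibitem{kurlin} V.~Kurlin, Computable complete invariants for finite clouds of
unlabeled points under Euclidean isometry, arXiv:2207.08502 (2022).

\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov,
and A.~Smola, Deep Sets, Adv. Neural Inf. Process. Syst. \textbf{30} (2017).

\bibitem{hordan} S.~Hordan, T.~Amir, S.~J. Gortler, and N.~Dym, Complete neural
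networks for complete Euclidean graphs, Proc. AAAI (2024), arXiv:2301.13821.

\bibitem{edmonds} A.~R. Edmonds, \emph{Angular Momentum in Quantum Mechanics}
(Princeton University Press, 1957), Chaps.~3 and~4.

\bibitem{rudin} W.~Rudin, \emph{Principles of Mathematical Analysis}, 3rd ed.
(McGraw-Hill, 1976).

\bibitem{dellerose} V.~Delle Rose, A.~Kozachinskiy, C.~Rojas, M.~Petrache, and
P.~Barcel\'o, Three iterations of $(d-1)$-WL test distinguish non-isometric clouds of
$d$-dimensional points, arXiv:2303.12853 (2023).

\bibitem{degree} S.~Hordan, H.~Derksen, M.~Petrache, and N.~Dym, Degree bounds for
separating polynomial and neural invariants for point clouds, arXiv:2610.26612 (2026).

\bibitem{seress} \'A.~Seress, \emph{Permutation Group Algorithms} (Cambridge
University Press, 2003).

\bibitem{dymgortler} N.~Dym and S.~J. Gortler, Low-dimensional invariant embeddings
for universal geometric learning, Found. Comput. Math. \textbf{25} (2025).

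\bibitem{li} Z.~Li, X.~Wang, Y.~Huang, and M.~Zhang, Is distance matrix enough for
geometric deep learning?, arXiv:2302.05743 (2023).

\bibitem{dym26} N.~Dym, T.~Amir, G.~C. Dang, and C.~Morris, A complete geometric
message-passing architecture for point clouds, arXiv:2611.26384 (2026).

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}
(Springer, 1998), Chap.~9.

\bibitem{mcshane} E.~J. McShane, Extension of range of functions, Bull. Amer. Math.
Soc. \textbf{40}, 837 (1934).

\bibitem{hong} R.~Hong, H.~Ghoukasian, and A.~Kratsios, A maximally-stable Lipschitz
regression formula from noisy samples on metric spaces with a ReLU-MLP realization on
$\mathbb{R}^d$, arXiv:2609.03129 (2026).

\bibitem{pointnet} C.~R. Qi, H.~Su, K.~Mo, and L.~J. Guibas, PointNet: Deep learning
on point sets for 3D classification and segmentation, Proc. CVPR (2017).

\bibitem{soelch} M.~Soelch, A.~Akhundov, P.~van der Smagt, and J.~Bayer, On deep set
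learning and the choice of aggregations, arXiv:1903.07348 (2019).

\bibitem{wagstaff} E.~Wagstaff, F.~B. Fuchs, M.~Engelcke, M.~A. Osborne, and
I.~Posner, Universal approximation of functions on sets, arXiv:2107.01959 (2021).

\bibitem{ecse} S.~N. Pozdnyakov and M.~Ceriotti, Smooth, exact rotational
symmetrization for deep learning on point clouds, Adv. Neural Inf. Process. Syst.
\textbf{36}, 79469 (2023).

\bibitem{frames} N.~Dym, H.~Lawrence, and J.~W. Siegel, Equivariant frames and the
impossibility of continuous canonicalization, Proc. ICML (2024), arXiv:2402.16077.

\bibitem{zz} G.~B\"okman, F.~Kahl, and A.~Flinth, ZZ-Net: A universal rotation
equivariant architecture for 2D point clouds, arXiv:2111.15341 (2021).

\end{thebibliography}

\end{document}
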